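# Expected Hypervolume Fine-Tuning Collapses onto Thin Subsets of the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume Fine-Tuning (HVFT) trains a generator to maximize the expected hypervolume of $n$ independent samples, with the aim of covering the trade-offs among $M$ objectives. We ask how much of the Pareto front the optimal generator can ever produce. Without regularization, a small random error in a single objective confines it to a thin set, with exponents that depend on neither $n$ nor $M$. On a fine discretization of a smooth front with independent errors of size $\sigma$, it uses $\tilde\Theta(\sigma^{-1/2})$ designs, although $\tilde\Omega(\sigma^{-(M-1)})$ remain Pareto optimal. Under a Matérn error of smoothness $\nu$ and arbitrarily small amplitude, its support has dimension at most $\nu/2$. If the unperturbed front is smooth, the support is finite for $\nu<1$ and has dimension exactly $\nu-1$ for $1\le\nu\le2$. We also bound how much diversity KL regularization can restore.

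## 1 Introduction

A generator for multi-objective design is trained once and sampled many times. Its usefulness therefore depends on its support: a trade-off outside the support never appears, however many candidates are drawn.

Guevara et al. (2026) propose HVFT, which maximizes the expected hypervolume of $n$ samples minus a KL penalty of weight $\alpha$. They prove that the objective is concave and that their iteration converges when $\alpha>0$. Their experiments use $\alpha=0$. The analysis does not describe the optimum, but the reward suggests that it should be widely spread, since a candidate is paid only for volume that other samples miss.

In applications, the objectives are often learned predictors, whose errors stay fixed throughout training. This leads to our question:

> *When one objective carries a small random error, how much of the Pareto front does the optimal generator still visit?*

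We show that it visits very little. The proof estimates one quantity in two ways: the curvature of the optimal value under local changes to one objective. Gaussian errors keep this curvature small on average. A generator spread over $N$ regions makes it at least of order $N^2$, up to logarithms, because probability can be moved among the regions with almost no effect on which points are dominated.

We make three contributions.

- For finite design spaces, we bound the number of distinct designs that the optimal generator produces, for every $\alpha\ge0$. At $\alpha=0$ the bound scales as $\sigma^{-1/2}$, and this exponent is attained for every $M\ge3$.
- For Matérn errors, we bound the dimension of the support by $\nu/2$, on any compact Euclidean design space and for arbitrary continuous, conflicting objectives.
- For perturbations of smooth fronts, we determine the dimension exactly when $\nu\le2$.

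## 2 Related work

We begin with what is known about hypervolume optima and then credit the ideas behind the proofs.

**Optimizers of set-level objectives.**

*Finite sets.* Auger et al. (2009) derive the limiting density of hypervolume-optimal sets for two objectives. Shang et al. (2021) study linear fronts with three. These results concern a prescribed number of points, whereas a generator chooses the size of its own support.

*Sampling distributions.* Guevara et al. (2026) supply the coverage formula and first variation that we use. Onoda et al. (2026) compute the optimum of a related objective with mutually exclusive modes. GX-Chen et al. (2026) obtain diverse policies by averaging over uncertain rewards; here a single realization is optimized.

*Positioning.* We know of no earlier bound on the size or dimension of the support of an expected-hypervolume maximizer beyond its containment in the Pareto set.

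**Methodological foundations.**

*Random contact sets.* The closest results are one-dimensional. Sinai (1992) showed that a parabola plus integrated Brownian motion touches its convex minorant on a set of dimension $1/2$. Molchan (2017) obtained dimension $H$ for integrated fractional Brownian motion of index $H$. Our exponent $\nu-1$ is the analogue for a nonlinear problem with any number of design variables and objectives. The proof uses neither convex minorants nor persistence probabilities.

*Techniques.* Controlling the response to a random field through an optimal value is in the spirit of Aizenman and Wehr (1990). Our integration by parts is the one that Abernethy et al. (2014) apply to the smoothed maximum. The treatment of dyadic boxes comes from discrepancy theory (Beck, 1981). Our lower bound adapts the idea of Balagué et al. (2013) that second-order optimality limits the concentration of a repulsive measure.

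**Adjacent settings.** Chen et al. (2013) prove sparsity for quadratic programs on the simplex whose entire matrix is random. Devillers et al. (2016) study convex hulls of perturbed points. Neither model includes our problem.

## 3 The support of the optimal generator

Let $\mathcal X\subset\mathbb R^D$ be compact and let $\mathbf r:\mathcal X\to(0,\infty)^M$ be continuous, with the reference point at the origin. Fix $n,M\ge2$ and a pretrained distribution $p_0$ of full support. The objectives *conflict* if no design maximizes all of them. Unmarked norms are maximum norms.

### 3.1 Expected hypervolume and its maximizers

For a signed measure $q$, put $S_q(u)=q\{x:\mathbf r(x)\succeq u\}$. Expected hypervolume and the optimal value are

$$
F_n(p)=\int_{\mathbb R_+^M}\big[1-(1-S_p(u))^n\big]\,du,
\qquad
\Phi(\mathbf r)=\max_p\big\{F_n(p)-\alpha D_{\rm KL}(p\Vert p_0)\big\}.
\tag{1}
$$

The penalty is omitted when $\alpha=0$. The maximum exists by weak compactness and upper semicontinuity. From now on, $p$ denotes any maximizer and $\Sigma$ its support.

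The first variation of $F_n$ at $p$ is the marginal hypervolume reward (Guevara et al., 2026, Proposition 1). Its value $f(x)$ is $n$ times the expected hypervolume that $x$ adds to $n-1$ samples from $p$. Equivalently,

$$
f=U\circ\mathbf r,\qquad
U(y)=\int_{u\preceq y}\varphi(u)\,du,\qquad
\varphi(u)=n(1-S_p(u))^{n-1}\mathbf 1\{u\succeq0\}.
\tag{2}
$$

Let $V=\prod_m\max_x r_m(x)$. Define the *reward level* by $\lambda=\max f$ if $\alpha=0$, and by $\lambda=\alpha\log\int e^{f/\alpha}dp_0$ otherwise.

**Lemma 1 (Optimality).** *If the objectives conflict, then $0<\lambda\le nV$ and $p\{f<\lambda/2\}\le\alpha/\lambda$. If $\alpha=0$, then $f=\lambda$ on $\Sigma$ and $\lambda=n(F_n(p)-F_{n-1}(p))$.*

### 3.2 Susceptibility to errors in one objective

For continuous $\psi$, write $\mathbf r[\psi]=(r_1,\dots,r_{M-1},e^\psi r_M)$. The map $\psi\mapsto\Phi(\mathbf r[\psi])$ is convex (Appendix A.2). We define the *susceptibility*

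$$
\chi(\psi)=\liminf_{k\to\infty}k^2\big\{\Phi(\mathbf r[\psi/k])+\Phi(\mathbf r[-\psi/k])-2\Phi(\mathbf r)\big\}\in[0,\infty].
$$

In the next two statements, $\psi_1,\dots,\psi_L$ are continuous and nonnegative, $\sum_i\psi_i\le1$, and $T=\sum_i\chi(\psi_i)$.

**Proposition 1 (Spread forces susceptibility).** *Suppose that the objectives conflict and that $\psi_i=1$ on a Borel set $C_i$. For $s>0$, let $N_s=\sum_i\min\{1,s\,p(C_i)\}$. Then*

$$
N_s\le\frac{18n\,(nV+\sqrt{VT})}{\lambda}\,\log_2^M(2N_s+2)
+\frac{\alpha s}{\lambda}\Big(1+\frac{16T}{\lambda}\Big).
$$

**Proposition 2 (Noise limits susceptibility).** *Let $\mathbf r=\tilde{\mathbf r}[\sigma\sum_i\xi_i\psi_i]$, where $\xi\sim\mathcal N(0,I_L)$ is independent of $\tilde{\mathbf r}$. With $\bar V=(\mathbb EV^2)^{1/2}$,*

$$
\mathbb ET\le\frac{2\bar V\sqrt{\log(2L)}}{\sigma}.
$$

### 3.3 Collapse of the support

First let $\mathcal X$ have $L$ elements, and take the $C_i$ to be its singletons and the $\psi_i$ their indicators. Then $N_s$ bounds the expected number of distinct designs among $s$ samples, and $N_s\to|\Sigma|$ as $s\to\infty$.

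**Theorem 1 (Finite design spaces).** *Fix $\bar{\mathbf r}$ and let $\mathbf r=\bar{\mathbf r}[\sigma\xi]$, with independent standard Gaussians $\xi_x$. For $\delta\in(0,1)$, put*

$$
\tau=\frac{\sqrt{\log(2L)}}{\sigma\delta},\qquad \kappa=\frac{\max\{V,\bar V\}}{\lambda}.
$$

*With probability at least $1-\delta$, either the objectives do not conflict, or every maximizer satisfies*

$$
N_s\le18n\kappa\,(n+\sqrt{2\tau})\log_2^M(2N_s+2)+\frac{\alpha s}{\lambda}(1+32\kappa\tau)
\qquad\text{for all }s>0.
$$

For bounded $n$, $M$, $\kappa$ and $1/\lambda$, this reads $N_s=\tilde O(\sigma^{-1/2}+s\alpha/\sigma)$, where tildes hide logarithmic factors. A large sample therefore consists mostly of repeats unless $\alpha$ is at least of order $\sigma$, up to logarithms.

Next let $Z$ be a Matérn process of smoothness $\nu>0$. This is the centered stationary Gaussian process on $\mathbb R^D$ with spectral density $c_1(c_2+\|\omega\|_2^2)^{-\nu-D/2}$, for arbitrary $c_1,c_2>0$. Call a design $x$ *regular* if some $C^2$ curve $c:(-1,1)\to\mathcal X$ has $c(0)=x$ and $(\mathbf r\circ c)'(0)\ne0$. We write $\overline{\dim}_B$ for upper box dimension and $\dim_H$ for Hausdorff dimension.

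**Theorem 2 (Dimension of the support).** *Fix a continuous $\bar{\mathbf r}$, and let $\mathbf r=\bar{\mathbf r}[Z]$ and $\alpha=0$. Almost surely on the event that the objectives conflict, every maximizer has the following properties.*

1. *$\overline{\dim}_B\Sigma\le\nu/2$.*
2. *Suppose that $\bar r_1,\dots,\bar r_{M-1}$ are $\gamma$-Hölder, with $0<\gamma\le1$. If $\nu<\gamma$, then $\Sigma$ is finite. Otherwise $\overline{\dim}_B\Sigma\le\nu-\gamma$.*
3. *Suppose that $\nu>1$, that $\bar{\mathbf r}$ is $C^\beta$ near $\mathcal X$ for all $\beta<\min\{\nu,2\}$, and that every design is regular. Then $\dim_H\Sigma\ge\dim_H\mathbf r(\Sigma)\ge\min\{\nu-1,1\}$.*

**Consequence for HVFT.** With $\alpha=0$ and a small constant step size, every weak limit point of the exact HVFT iterates is a maximizer (Appendix A.1). The theorems thus describe the outcome of training to convergence.

## 4 Examples

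Our main example is a *smooth cap*. Let $M\ge3$, let $\mathcal B$ be a closed Euclidean ball in $(0,\infty)^{M-1}$, and set $\bar{\mathbf r}(x)=(x,g(x))$. Here $g$ is smooth and positive, and all its first partial derivatives are negative. Every design is Pareto optimal.

### 4.1 Finite libraries

**Corollary 1 (The exponent $1/2$ is sharp).** *Fix $n$ and a smooth cap, and let $\alpha=0$. Let $\mathcal X_\sigma$ be a $\sigma$-dense subset of $\mathcal B$ with $\sigma^{-O(1)}$ elements, perturbed as in Theorem 1. With probability tending to one as $\sigma\to0$, there are $\tilde\Omega(\sigma^{-(M-1)})$ Pareto-optimal designs, and every maximizer has $|\Sigma|=\tilde\Theta(\sigma^{-1/2})$.*

### 4.2 Continuous design spaces

**Corollary 2 (Matérn errors).** *For a smooth cap perturbed as in Theorem 2, the following holds almost surely, for both Hausdorff and upper box dimension.*

| Smoothness | $\Sigma$ and $\mathbf r(\Sigma)$ | Standard kernel |
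|---|---|---|
| $\nu<1$ | finite | $\nu=1/2$: finite |
| $1\le\nu\le2$ | dimension exactly $\nu-1$ | $\nu=3/2$: dimension $1/2$ |
| $\nu>2$ | dimension in $[1,\nu/2]$ | $\nu=5/2$: dimension in $[1,5/4]$ |

*The entries for $\nu=3/2$ and $5/2$ also hold when $\mathcal X$ is a closed ball of any dimension $D\ge2$, $M\ge3$, and all the $\log r_m$ are independent Matérn processes of that smoothness.*

For $\nu>1$ the error is $C^1$. As its amplitude tends to zero, the whole cap therefore remains Pareto optimal with probability tending to one. With five objectives and $\nu=5/2$, the front is then four-dimensional, while the generator lives on a set of dimension at most $5/4$.

Without the error, collapse can fail. Take $\mathcal X=[0,1]^D$, the $2D$ objectives $e^{\pm x_j}$, and $n=2$. Then $f(x)=2-2\int e^{-\|x-x'\|_1}dp(x')$. This is constant for $p=\big(\tfrac13(\delta_0+\delta_1+\mathrm{Leb})\big)^{\otimes D}$, so this distribution of full support is optimal by concavity. Any Matérn error with $\nu<2D$ that preserves the conflict shrinks the support to a null set.

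### 4.3 Discussion

Collapse is compatible with high hypervolume, because a thin set can dominate nearly as much volume as the whole front. Raising $n$ changes the constants but not the exponents.

The results have three limitations. For $\nu>2$, we do not determine the exact dimension. The constants and logarithmic factors grow quickly with $M$. Finally, we analyze exact optima, so we do not claim that the early-stopped neural generators of Guevara et al. (2026) have collapsed.

## 5 Conclusion

Expected hypervolume rewards complementary samples, but it constrains their fine-scale distribution only weakly. A small fixed error in one objective is enough to concentrate the unregularized optimum on a thin set. The exponents describing that set are governed by the smoothness of the error and the objectives, and our bounds on them do not grow with the number of objectives or the training set size.

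## A Theory

Appendix A.1 derives the optimality conditions. Appendices A.2 and A.3 bound susceptibility from below, and A.4 bounds it from above. Appendices A.5 and A.6 prove the dimension estimates, and A.7 treats the examples.

### A.1 Optimality conditions

*Proof of Lemma 1.* Differentiate the objective along $(1-t)p+tq$ at $t=0$, using convexity of the KL term. This shows that $p$ maximizes $\int f\,dq-\alpha D_{\rm KL}(q\Vert p_0)$ over $q$.

If $\alpha=0$, continuity of $f$ gives $f=\lambda$ on $\Sigma$. Hence $\lambda=\int f\,dp=n(F_n(p)-F_{n-1}(p))$. If $\alpha>0$, the Gibbs variational principle gives $dp/dp_0=e^{(f-\lambda)/\alpha}$. For $\lambda>0$ it follows that $p\{f<\lambda/2\}\le e^{-\lambda/(2\alpha)}\le\alpha/\lambda$.

Since $0\le f\le nV$, we have $0\le\lambda\le nV$. If $\lambda=0$, then $f\equiv0$, because $p_0$ has full support. By (2) and continuity of $S_p$ from below, $S_p(\mathbf r(x))=1$ for every $x$. Every point of $\Sigma$ then maximizes all objectives, so they do not conflict. ∎

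**Limits of HVFT.** The proof of the one-step bound of Guevara et al. (2026, Lemma 2) applies unchanged at $\alpha=0$. For a sufficiently small step size $\eta$, it shows that $F_n(p_k)$ is nondecreasing and that

$$
\eta\,[F_n(q)-F_n(p_{k+1})]\le D_{\rm KL}(q\Vert p_k)-D_{\rm KL}(q\Vert p_{k+1})
$$

whenever $D_{\rm KL}(q\Vert p_0)<\infty$. Summing over $k$ gives $\lim_kF_n(p_k)\ge F_n(q)$. Such $q$ are weakly dense and $F_n$ is weakly continuous, so every weak limit point is a maximizer.

### A.2 Response to reweighting

Write $y_{<M}$ for the first $M-1$ coordinates of $y$. Slicing the dominated region gives

$$
\operatorname{HV}(x_1,\dots,x_n)=\int_{\mathbb R_+^{M-1}}\max\{r_M(x_k):\mathbf r_{<M}(x_k)\succeq v\}\,dv,
\tag{3}
$$

with $\max\varnothing=0$. Under $\mathbf r[\psi]$, this expression is convex and nondecreasing in $\psi$. Both properties pass to $F_n$ and to $\Phi$.

**Lemma 2 (Response).** *There is a bounded function $w\ge f$ with the following property. For every continuous $\psi\ge0$ and every signed measure $q$ with $q(\mathcal X)=0$ and bounded density $dq/dp$,*

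$$
\chi(\psi)\ge2\int\psi w\,dq-2n^2V\|S_q\|_\infty\int\psi\,dp
-n^2\int_{\mathbb R_+^M}S_q^2\,du-\alpha\int\Big(\frac{dq}{dp}\Big)^2dp .
$$

*Proof.* For each $v$, divide a unit weight equally among the indices that attain the maximum in (3). Let $\theta_k(v)$ be the share of index $k$, with all shares zero if the set is empty. Define

$$
W(x_1;x_{2:n})=r_M(x_1)\int\theta_1(v)\,dv,\qquad
w(x)=n\,\mathbb E_{p^{\otimes(n-1)}}W(x;X_{2:n}).
$$

Adding $x_1$ raises the integrand in (3) only where $\theta_1=1$, and by at most $r_M(x_1)$. Thus $f\le w\le nV$.

Put $J(p')=n\int\psi(x_1)W\,dp'^{\otimes n}$. A maximum is at least a weighted average, and $e^z\ge1+z$. So for every distribution $p'$ and real $t$,

$$
F_n(p';\mathbf r[t\psi])\ge F_n(p';\mathbf r)+tJ(p').
$$

Let $G$ be the objective in (1). For small $t>0$, use $p\pm tq$ as competitors for $\mathbf r[\pm t\psi]$:

$$
\Phi(\mathbf r[t\psi])+\Phi(\mathbf r[-t\psi])\ge G(p+tq)+G(p-tq)+t\,[J(p+tq)-J(p-tq)].
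\tag{4}
$$

Taylor expansion gives

$$
G(p+tq)+G(p-tq)=2\Phi(\mathbf r)-t^2\Big[n(n-1)\int(1-S_p)^{n-2}S_q^2\,du+\alpha\int\Big(\frac{dq}{dp}\Big)^2dp\Big]+o(t^2).
$$

Since $J(p+tq)$ is a polynomial in $t$, the last term of (4) is $2t^2J'+o(t^2)$, where

$$
J'=\int\psi w\,dq+n(n-1)\int\psi(x_1)W\,dp(x_1)\,dq(x_2)\,dp^{\otimes(n-2)}(x_{3:n}).
$$

It remains to bound the second term. Fix $x_1$, $x_{3:n}$ and $v\preceq\mathbf r_{<M}(x_1)$. Let $\theta$ be the share of $x_1$ when $x_2$ is absent, and let $\theta'\le\theta$ be its share when $x_2$ ties with it. As a function of $y=\mathbf r(x_2)$,

$$
\theta_1(v)=\theta-(\theta-\theta')\mathbf 1\{y\succeq(v,r_M(x_1))\}-\theta'\mathbf 1\{y_{<M}\succeq v,\ y_M>r_M(x_1)\}.
$$

The constant integrates to zero against $q$. The last indicator is a monotone limit of indicators of closed orthants. Hence $|\int\theta_1\,dq(x_2)|\le\|S_q\|_\infty$, and so $|\int W\,dq(x_2)|\le V\|S_q\|_\infty$. Substituting into (4) and letting $t\to0$ proves the lemma. ∎

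### A.3 Reweightings that orthants barely detect

Write $Q_u=\{y:y\succeq u\}$.

**Lemma 3 (Approximation of orthants).** *Let $\mu$ be a measure on $\mathbb R^M$ of finite mass $N\ge4$, and let $\ell=\lfloor\log_2(2N+2)\rfloor$. There is a linear space $\mathcal G$ of bounded functions, containing the constants and of dimension at most $N/2$, such that*

$$
\min_{g\in\mathcal G}\|\mathbf 1_{Q_u}-g\|_{L^2(\mu)}^2\le5\ell^{2M}\qquad\text{for every }u.
$$

*Proof.* Define integer ranks $\rho_m(y)=\lfloor\mu\{z:z_m\ge y_m\}\rfloor$. The half-space $\{y:\rho_m(y)\le\rho_m(u)\}$ has mass at most $\rho_m(u)+1$. It contains $\{y:y_m\ge u_m\}$, which has mass at least $\rho_m(u)$. Therefore $\tilde Q_u=\{y:\rho(y)\preceq\rho(u)\}$ contains $Q_u$, and $\mu(\tilde Q_u\setminus Q_u)\le M$.

A *box* is the preimage under $\rho$ of a product of dyadic integer intervals with lengths in $\{1,2,4,\dots,2^{\ell-1}\}$. Every point lies in exactly $\ell^M$ boxes. Since $\rho_m(u)+1<2^\ell$, binary expansion writes $\tilde Q_u$ as a disjoint union of at most $\ell^M$ boxes.

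Call a box *heavy* if its mass exceeds $4\ell^M$. There are at most $N/4$ heavy boxes. Let $\mathcal G$ be spanned by their indicators and the constants, and let $g$ be the sum of the heavy indicators in the decomposition of $\tilde Q_u$. Then $\mathbf 1_{Q_u}$ and $g$ are indicators that differ on a set of mass at most $4\ell^{2M}+M\le5\ell^{2M}$. ∎

*Proof of Proposition 1.* We may assume $T<\infty$. Set

$$
C_i'=C_i\cap\{f\ge\lambda/2\},\qquad d_i=\min\{1,s\,p(C_i')\},\qquad N=\sum_id_i.
$$

By Lemma 1, $N\le N_s\le N+\alpha s/\lambda$. If $N<4$, the claim follows from $\lambda\le nV$. Otherwise discard the indices with $d_i=0$, put $\pi_i=p(\cdot\mid C_i')$, and apply Lemma 3 to $\mu=\sum_id_i\,\mathbf r_\#\pi_i$.

By Jensen's inequality, the map

$$
Ag=\Big(\sqrt{d_j}\int g\circ\mathbf r\,d\pi_j\Big)_j
$$

is a contraction from $L^2(\mu)$ to Euclidean space. Let $P$ be the orthogonal projection onto $(A\mathcal G)^\perp$, and define

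$$
q_i=\sum_j\sqrt{d_i}\,P_{ij}\sqrt{d_j}\,\pi_j.
$$

Each $q_i$ has bounded density with respect to $p$. It has total mass zero because $PA1=0$. We need three estimates.

First, $\psi_i$ equals one on $C_i$ and vanishes on the other $C_j$. Since $d_i\le1$,

$$
\sum_i\int\psi_iw\,dq_i\ge\frac\lambda2\sum_id_iP_{ii}\ge\frac\lambda2\big(N-\operatorname{tr}(I-P)\big)\ge\frac{\lambda N}4 .
$$

Second, $S_{q_i}(u)=\sqrt{d_i}\,(PA\mathbf 1_{Q_u})_i$, and $PA$ annihilates $\mathcal G$. Hence

$$
\sum_iS_{q_i}(u)^2\le5\ell^{2M}\qquad\text{for every }u.
$$

In particular, $\|S_{q_i}\|_\infty\le\sqrt5\,\ell^M$ and $\sum_i\int_{\mathbb R_+^M} S_{q_i}^2\,du\le5V\ell^{2M}$.

Third,

$$
\sum_i\int\Big(\frac{dq_i}{dp}\Big)^2dp=\sum_{i,j}d_iP_{ij}^2\frac{d_j}{p(C_j')}\le sN .
$$

Apply Lemma 2 to $\psi_i$ and $tq_i$, with $t\ge0$, and sum over $i$. Using $\sum_i\int\psi_i\,dp\le1$, we obtain

$$
T\ge2t\Big(\frac{\lambda N}4-\sqrt5\,n^2V\ell^M\Big)-t^2\big(5n^2V\ell^{2M}+\alpha sN\big).
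$$

Optimizing over $t$ yields

$$
\frac{\lambda N}4\le\sqrt5\,n\ell^M\big(nV+\sqrt{VT}\big)+\sqrt{\alpha sNT}.
$$

The last term is at most $\lambda N/8+2\alpha sT/\lambda$. Rearranging and using $8\sqrt5<18$ completes the proof. ∎

### A.4 Susceptibility under Gaussian noise

*Proof of Proposition 2.* Condition on $\tilde{\mathbf r}$ and write $H(\xi)=\Phi(\mathbf r)$. This function is convex and coordinatewise nondecreasing. Both it and its gradient grow at most exponentially.

Increasing every $\xi_i$ by $t>0$ multiplies $r_M$ by at most $e^{\sigma t}$. It therefore increases $H$ by at most $(e^{\sigma t}-1)V$. So, almost everywhere,

$$
\partial_iH\ge0,\qquad\sum_i\partial_iH\le\sigma V .
$$

Shifting the Gaussian density and then integrating by parts gives

$$
\lim_{t\to0}\frac{\mathbb E[H(\xi+te_i)+H(\xi-te_i)-2H(\xi)]}{t^2}
=\mathbb E[(\xi_i^2-1)H]=\mathbb E[\xi_i\,\partial_iH].
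$$

The second differences are nonnegative, so Fatou's lemma gives $\sigma^2\mathbb E\chi(\psi_i)\le\mathbb E[\xi_i\partial_iH]$. Summing and removing the conditioning, we find $\mathbb ET\le\sigma^{-1}\mathbb E[V\|\xi\|]$. Finally, Jensen's inequality gives

$$
\mathbb E\|\xi\|^2\le4\log\big(L\,\mathbb Ee^{\xi_1^2/4}\big)\le4\log(2L),
$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* By Proposition 2 and Markov's inequality, $T\le2\bar V\tau$ with probability at least $1-\delta$. Substitute this bound into Proposition 1. ∎

### A.5 Upper bounds on the dimension

We use two standard properties of the Matérn process (see van der Vaart and van Zanten, 2011). Its paths are locally $C^\beta$ for every $\beta<\nu$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. In addition, $\bar V<\infty$ by Fernique's theorem.

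Fix a smooth $\psi:\mathbb R^D\to[0,1]$ that equals one on $[-\frac14,\frac54]^D$ and is supported in $(-\frac12,\frac32)^D$. At level $j$, let $h=2^{-j}$. To each cube $h(i+[0,1)^D)$, $i\in\mathbb Z^D$, that meets $\mathcal X$, attach the bump $\psi_i(x)=\psi(x/h-i)$. The parities of the coordinates of $i$ divide these $O(2^{jD})$ bumps into $2^D$ classes, each with disjoint supports. Let $T_j$ be the sum of $\chi(\psi_i)$ over all cubes of level $j$.

**Lemma 4 (Susceptibility at every scale).** *Almost surely, $T_j\le j^2\,2^{j\nu}$ for all large $j$.*

*Proof.* Fix one class. Disjointness of the supports gives

$$
\Big\|\sum_ia_i\psi_i\Big\|_{H^k}\le C_kh^{D/2-k}\|a\|_2
$$

for integers $k\ge0$, and hence for real $k\ge0$ by interpolation. Take $k=\nu+D/2$. For $\sigma=ch^\nu$, with $c>0$ independent of $j$, the Gram matrix $\Gamma$ of the functions $\sigma\psi_i$ in $\mathcal H$ then has operator norm at most one.

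Let $\zeta_i$ be the Gaussian variable that corresponds to $\sigma\psi_i$ under the canonical isometry of $\mathcal H$. Then $\operatorname{Cov}\zeta=\Gamma$ and $\mathbb E[Z(x)\zeta_i]=\sigma\psi_i(x)$. With an independent standard Gaussian vector $\zeta'$, put $\xi=\zeta+(I-\Gamma)^{1/2}\zeta'$.

The vector $\xi$ is standard Gaussian. The process $Z-\sigma\sum_i\xi_i\psi_i$ is uncorrelated with $\xi$, and hence independent of it. Proposition 2 therefore applies. Summing over the classes gives $\mathbb ET_j\le C\sqrt j\,2^{j\nu}$. Markov's inequality and the Borel–Cantelli lemma give the claim. ∎

Fix a realization for which Lemma 4 holds and the objectives conflict, and fix any maximizer. Constants may now depend on both, but not on $j$.

*Proof of Theorem 2, part 1.* Apply Proposition 1 to each class, with $\alpha=0$ and $s\to\infty$. The number of level-$j$ cubes of positive probability is at most

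$$
Cj^M\big(1+\sqrt{T_j}\big)\le C'j^{M+1}2^{j\nu/2}.
$$

Their closures cover $\Sigma$. ∎

*Proof of Theorem 2, part 2.* We first show that all of $\mathbf r$ is $\gamma$-Hölder on $\Sigma$. Since $\varphi$ is bounded and coordinatewise nondecreasing, $U$ is locally Lipschitz and convex in each coordinate. It vanishes when $y_M=0$. For $y,y'\in\mathbf r(\Sigma)$ with $y_M'\ge y_M$, Lemma 1 thus gives

$$
\lambda\,y_M'/y_M\le U(y_{<M},y'_M)\le\lambda+C\|y_{<M}-y'_{<M}\|.
$$

Hence $|y_M-y_M'|\le C'\|y_{<M}-y'_{<M}\|$, as required.

Call a level-$j$ cube *branching* if it contains some $x\in\Sigma$ for which there is $x'\in\Sigma$ with $2h\le\|x-x'\|<4h$. Let $q$ be $p$ conditioned on $B(x,h/4)$, minus $p$ conditioned on $B(x',h/4)$. The bump $\psi_i$ of the cube equals one on the first ball and zero on the second. Therefore

$$
\int\psi_iw\,dq\ge\lambda,\qquad\|S_q\|_\infty\le1,\qquad\int S_q^2\,du\le\int|S_q|\,du\le Ch^\gamma .
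$$

The last bound holds because, for $z,z'\in\Sigma$ in the two balls, the boxes $[0,\mathbf r(z)]$ and $[0,\mathbf r(z')]$ have a symmetric difference of volume $O(h^\gamma)$.

Call the cube *light* if $\int\psi_i\,dp\le\lambda/(2n^2V)$. At each level, at most $2^{D+1}n^2V/\lambda$ cubes are not light. For a light branching cube, Lemma 2 gives

$$
\chi(\psi_i)\ge\sup_{t\ge0}\,(t\lambda-Ct^2h^\gamma)\ge ch^{-\gamma}.
$$

By Lemma 4, the number of light branching cubes at a large level $j$ is at most

$$
Cj^2\,2^{j(\nu-\gamma)}.
\tag{5}
$$

Suppose $\nu\ge\gamma$. Choose nested sets $\Sigma_j\subseteq\Sigma$ that are maximal subject to pairwise distances of at least $2^{1-j}$. Each $x\in\Sigma_j\setminus\Sigma_{j-1}$ is at a distance in $[2h,4h)$ from some point of $\Sigma_{j-1}$. These points $x$ therefore lie in distinct branching cubes. Summing over levels gives $|\Sigma_j|\le Cj^3\,2^{j(\nu-\gamma)}$. Balls of radius $2^{1-j}$ around $\Sigma_j$ cover $\Sigma$, which proves the dimension bound.

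Suppose $\nu<\gamma$. By (5), large levels have no light branching cubes. If $\Sigma$ were infinite, it would contain a point $x'$ and points $x\ne x'$ converging to it. For each such $x$, choose the level with $2h\le\|x-x'\|<4h$. The cube of $x$ is branching, and its bump is supported in $B(x',6h)\setminus\{x'\}$. The probability of this punctured ball tends to zero, so the cube is eventually light. This is a contradiction. ∎

### A.6 Lower bounds

**Lemma 5 (Limit on concentration).** *Let $\alpha=0$, suppose that the objectives conflict, and let $R\ge\max_{m,x}r_m(x)$. For $y\in\mathbf r(\Sigma)$ and distinct $y^+,y^-\in\mathbf r(\mathcal X)$, put $a=\|y^+-y^-\|/2$ and $\epsilon=\|y^++y^--2y\|$. Then*

$$
p\{x:\|\mathbf r(x)-y\|<a/2\}\le\frac{C}{\lambda}\Big(a+\frac\epsilon a\Big),
$$

*where $C$ depends only on $n$, $M$ and $R$.*

*Proof.* Let $b$ denote the probability on the left, and let $z=(y^+-y^-)/2$. We have $U(y)=\lambda$ and $U(y^\pm)\le\lambda$. The Lipschitz bound on $U$ then gives $U(y\pm z)\le\lambda+C\epsilon$.

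Since $0\le\varphi\le n$, a mixed difference of $U$ in two distinct coordinates, with steps at most $a$, is $O(a^2)$. Changing one coordinate at a time, we obtain

$$
\sum_m\big[U(y+z_me_m)+U(y-z_me_m)-2U(y)\big]\le C(\epsilon+a^2).
\tag{6}
$$

Every summand is nonnegative, by convexity in each coordinate. Choose $m$ with $|z_m|=a$, list this coordinate first, and let $y_{-m}$ denote the others. The corresponding summand is

$$
\int_0^a\int_{0\preceq v\preceq y_{-m}}\big[\varphi(y_m+t,v)-\varphi(y_m-t,v)\big]\,dv\,dt,
\tag{7}
$$

and its integrand is nonnegative.

Suppose that $t\ge a/2$ and $v\preceq y_{-m}-(a/2)\mathbf 1$. Then $S_p(y_m-t,v)\ge S_p(y_m+t,v)+b$. As $n\ge2$, this implies $\varphi(y_m-t,v)\le(1-b)\varphi(y_m+t,v)$. The integrand is therefore at least $b\,\varphi(y_m,v)$.

By monotonicity,

$$
\int_{0\preceq v\preceq y_{-m}}\varphi(y_m,v)\,dv\ge\frac{U(y)}{y_m}\ge\frac\lambda R,
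$$

and the restriction on $v$ removes only $O(a)$ from this integral. Hence (7) is at least $ab\lambda/(2R)-Ca^2$. Comparison with (6) proves the lemma. ∎

*Proof of Theorem 2, part 3.* Fix $1<\beta<\min\{\nu,2\}$. For $x\in\Sigma$, take a curve $c$ as in the definition of regularity, and set $y^\pm=\mathbf r(c(\pm t))$. As $t\to0$, we have $a\asymp t$ and $\epsilon=O(t^\beta)$. By Lemma 5,

$$
\limsup_{\rho\to0}\rho^{1-\beta}\,\mathbf r_\#p\big(B(y,\rho)\big)<\infty\qquad\text{for every }y\in\mathbf r(\Sigma).
$$

This upper density is thus bounded on some subset of positive measure. Such a subset has positive $(\beta-1)$-dimensional Hausdorff measure (Falconer, 2003, Proposition 4.9). Letting $\beta$ increase gives the bound on $\dim_H\mathbf r(\Sigma)$. Since $\mathbf r$ is Lipschitz, $\dim_H\Sigma\ge\dim_H\mathbf r(\Sigma)$. ∎

### A.7 Proofs for the examples

In a ball of dimension at least two, every point lies on a circle of half the radius contained in the ball. Also, no point of the ball maximizes all coordinates, so the objectives of a cap conflict whatever the last objective is.

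*Proof of Corollary 1.* Put $\epsilon_0=\sigma\log(1/\sigma)$. With probability tending to one, $\sigma\|\xi\|\le\epsilon_0$. We work on this event.

Let $\Phi_k$ be the maximum of $F_k$ on the unperturbed cap. Then $\Phi_n>\Phi_{n-1}$. Otherwise a maximizer of $F_{n-1}$ would also maximize $F_n$ and have $\lambda=0$, contrary to Lemma 1. The corresponding values for the perturbed library differ from these by $O(\epsilon_0)$. Its objectives therefore conflict for small $\sigma$, and its reward level satisfies

$$
\lambda\ge n(\Phi_n-\Phi_{n-1})-O(\epsilon_0).
$$

Since $V$ and $\bar V$ are bounded, $\kappa=O(1)$. Theorem 1 with $\delta=1/\log(1/\sigma)$ now gives $|\Sigma|=\tilde O(\sigma^{-1/2})$.

For the lower bound, take $x\in\Sigma$. Move a distance $\sqrt{\epsilon_0}$ in both directions along a circle through $x$ as above, and round the two points to the library. Lemma 5 applies with $a\asymp\sqrt{\epsilon_0}$ and $\epsilon=O(\epsilon_0)$, uniformly in $x$. Hence $p(\{x\})=O(\sqrt{\epsilon_0})$, and $|\Sigma|=\Omega(\epsilon_0^{-1/2})$.

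Finally, if $x'$ weakly dominates $x$, then $x'\succeq x$ and $g(x)-g(x')=O(\epsilon_0)$. Thus $\|x-x'\|=O(\epsilon_0)$. The Pareto-optimal designs are therefore $O(\epsilon_0)$-dense in $\mathcal B$, so there are $\Omega(\epsilon_0^{-(M-1)})$ of them. ∎

*Proof of Corollary 2.* On a cap, apply Theorem 2 with $\gamma=1$. For $\nu>1$, the circles above show that every design is regular. The upper bounds pass to $\mathbf r(\Sigma)$ because $\mathbf r$ is Lipschitz for $\nu>1$. For $\nu=1$ it is Hölder, and the dimension is zero.

For independent Matérn objectives, condition on the first $M-1$ of them. It suffices to show that every design is almost surely regular. This also implies conflict, since a common maximizer is not regular.

Cover the interior and the boundary sphere by countably many compact pieces of charts, each of dimension $d\in\{D,D-1\}$. On each piece, the Jacobian of $\log\mathbf r$ is a Gaussian field with values in $\mathbb R^{Md}$. It has uniformly bounded one-point densities and $0.4$-Hölder paths.

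Suppose that its Hölder constant is at most $K$. A zero in a cube of side $h$ then forces its norm at a fixed point of that cube to be at most $Kh^{0.4}$. The latter event has probability $O(h^{0.4Md})$, which is $o(h^d)$ because $M\ge3$. Take a union bound over the $O(h^{-d})$ cubes, let $h\to0$, and then let $K\to\infty$. Almost surely the Jacobian never vanishes, so every design is regular. ∎
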